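# Rearranging before or after the product limit: quantile regression for twice censored data with signed weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Volgushev and Dette proposed two non-crossing quantile estimates for twice censored data. One applies a monotone rearrangement after the product-limit step, the other before it. For positive smoothing weights the two agree. We ask what happens for weights that change sign, such as local linear weights at a boundary point, and show that both estimates then fail, in different ways. Rearranging first destroys the bias reduction. Rearranging last gives a normal limit at the rate $\sqrt N$, where $N$ is the local sample size, but errors of order one occur with probability $N^{-\rho+o(1)}$. We determine $\rho$. If left censoring persists in the lower tail, $\rho$ is given by a spectral problem for a random walk, depends on the kernel, and is smaller than one. The mean squared error is then polynomially larger than the asymptotic variance. A third estimate, which rearranges each type of observation separately, has neither defect. As a by-product we obtain the corresponding exponent for the Beran estimator on its maximal domain.

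AMS Subject Classification: 62G08, 62N02, 62G20, 60G50

Keywords and Phrases: quantile regression, twice censored data, monotone rearrangement, negative weights, Beran estimator, Kesten exponent

## 1 Introduction

Local polynomial estimates of a conditional distribution function reduce bias by giving negative weights to some observations. They are therefore not monotone, and the resulting quantile curves may cross. One remedy is to enforce positive weights [see Hall, Wolff and Yao (1999)]. At a boundary point of the design, however, negative weights are indispensable [see Das and Politis (2017), who use a running maximum instead]. Another remedy is monotone rearrangement [see Dette, Neumeyer and Pilz (2006), Dette and Volgushev (2008) and Chernozhukov, Fernández-Val and Galichon (2010)]. For a strictly increasing target, rearrangement typically leaves the first order asymptotics unchanged. Flat targets are studied by Dette, Kroll and Volgushev (2026).

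For censored data the smoothed functions have to pass through a product-limit map, and one can rearrange before or after this step. Volgushev and Dette (2013) introduced both versions for the twice censoring model of Patilea and Rolin (2006). They showed that the two coincide with probability tending to one. The reason is their condition (W1), under which all weights are eventually nonnegative, so that nothing is rearranged. This leaves out the situations in which rearrangement is needed, namely local linear weights near the boundary and weights of higher order.

On a compact time interval where the risk sets are large, signed weights can be handled by standard methods [see also Li and Doss (1995), who fit a local polynomial on each risk set]. Under twice censoring this restriction is not available. The estimate is computed by a backward pass through the data followed by a forward pass. Every quantile thus depends on the end of the backward pass, where the risk set contains only a few observations. Results that reach the endpoint [see Gill (1983), Section 3.3 of Volgushev and Dette (2013) or Escobar-Bach and Van Keilegom (2019)] concern, as far as we know, nonnegative weights only.

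In the present paper we determine the behavior of both estimates for signed weights. If the rearrangement comes first, the bias is of the order of the bandwidth, as for a local constant fit. If it comes last, the weighted size of the risk set is a random walk which can return close to zero. Each return may multiply the estimate by a large factor. Repeated returns produce a power law, whose index is the point at which the spectral radius of a transfer operator exceeds one. This mechanism is known from random recursions [see Kesten (1973), Roitershtein (2007) and Beare and Toda (2022)], but we have not seen it in survival analysis. It is unrelated to the infinite variance caused by a sparse design [see Seifert and Gasser (1996)], since our estimates are bounded and the effect occurs for well conditioned designs.

The model and three estimates are introduced in Section 2, and the results are stated in Section 3. Section 4 treats an example with Weibull lifetimes, in which the local linear estimate rearranged last has, for every bandwidth, a slower mean squared error than the local constant estimate. All proofs are given in the Appendix.

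## 2 Model and estimates

Let $T,R>0$ and $L\ge 0$ be conditionally independent given a covariate $X\in\mathbb R^d$. Their conditional laws have densities on $(0,\infty)$. We allow $L$ an atom at $0$, which represents its mass below the support of $S=\min(T,R)$. We observe $n$ independent copies of $(X,Y,\delta)$, where $Y=\max(S,L)$. The label $\delta$ equals $0$ if $L<T\le R$, equals $1$ if $L<R<T$, and equals $2$ otherwise.

Let $H_k(t|y)=P(Y\le t,\delta=k\mid X=y)$ have density $g_k(t|y)$, and put
$$H=H_0+H_1+H_2,\qquad \pi_k=g_k/(g_0+g_1+g_2).$$
The point $x$ is fixed, and we omit the argument $y$ when $y=x$. From $H=F_LF_S$, $d(H_0+H_1)=F_L\,dF_S$ and $dH_0=F_L(1-F_R)\,dF_T$ one obtains
$$
F_S(t)=\exp\Big(-\int_t^\infty\frac{d(H_0+H_1)}{H}\Big),\qquad 1-F_T(t)=\exp\Big(-\int_0^t\frac{F_S}{1-F_S}\,\frac{dH_0}{H}\Big).\tag{2.1}
$$
The aim is to estimate $q=F_T^{-1}(\tau|x)$ for a fixed $\tau\in(0,1)$.

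### 2.1 Local weights and the product-limit estimate

Let $\Omega\ni0$ be a compact box with nonempty interior, $h$ a bandwidth, and $U_i=(X_i-x)/h$. For $d=1$, the choice $\Omega=[-1,1]$ describes an interior point and $\Omega=[0,1]$ a boundary point. We use the $N$ observations with $U_i\in\Omega$, numbered so that $Y_1<\dots<Y_N$.

Let $K_0$ be a kernel on $\Omega$ and let $\mathsf P(u)$ be the vector of monomials of degree less than $s$, starting with $1$. The local polynomial weights are $V_j/N$, where
$$
V_j=K_{\hat\vartheta}(U_j),\qquad K_\vartheta(u)=K_0(u)\,\vartheta^\top \mathsf P(u),\qquad \hat\vartheta=\hat\Sigma^{-1}e_1,\qquad \hat\Sigma=\frac1N\sum_{j=1}^N (K_0\mathsf P\mathsf P^\top)(U_j).
$$
They satisfy $N^{-1}\sum_jV_j\mathsf P(U_j)=e_1$. The case $s=1$ gives Nadaraya–Watson weights and $s=2$ gives local linear weights. With $U$ uniform on $\Omega$, define
$$\Sigma=E(K_0\mathsf P\mathsf P^\top)(U),\qquad \vartheta_0=\Sigma^{-1}e_1,\qquad K=K_{\vartheta_0},\qquad \xi=K(U).$$
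Thus $K$ is the equivalent kernel, and $E\xi=1$.

For any weights $v=(v_1,\dots,v_N)$, with zero weights deleted, put $Z_0=0$, $Z_j=v_1+\dots+v_j$ and
$$
A_j=\prod_{i>j,\ \delta_i\ne2}\frac{Z_{i-1}}{Z_i},\qquad 1-F_v(t)=\prod_{Y_j\le t,\ \delta_j=0}\frac{1-A_j}{1-A_{j-1}} .\tag{2.2}
$$
We write $A(t)=A_j$ if exactly $j$ observations are at most $t$. The function $A$ estimates $F_S$.

The function $F_v$ is the estimate $F_{T,n}$ of Volgushev and Dette (2013) with weights $v_j/Z_N$. Indeed, in their notation $H_n=F_{L,n}A$, so their hazard estimate jumps by $(A_j-A_{j-1})/(1-A_{j-1})$ at an observation with $\delta_j=0$.

### 2.2 Three non-crossing quantile estimates

Fix $t_1>q$ and let
$$\Psi(F)=\int_0^{t_1}I\{F(t)\le\tau\}\,dt .$$
This is the inverse of the increasing rearrangement of $F$, and it is increasing in $\tau$. We use a fixed interval instead of the range of the data, so that all errors are bounded.

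1. *Rearrangement after the product limit.* Put $\hat q=\Psi(F_V)$.

2. *Joint rearrangement before the product limit.* Truncate the partial sums $V_1+\dots+V_j$ to $[0,N]$ and sort them. Let $V_j^{IP}$ be the successive differences of the sorted values, starting from $0$, and put $\hat q^{IP}=\Psi(F_{V^{IP}})$.

3. *Separate rearrangement before the product limit.* For each $k\in\{0,1,2\}$, form the partial sums of the weights with label $k$, replace them by their positive parts, and sort them. Assign the successive differences, in order, to the observations with label $k$. Call the resulting weights $\tilde V_j$, and put $\tilde q=\Psi(F_{\tilde V})$.

The first two estimates are those of Volgushev and Dette (2013). All three coincide if the $V_j$ are nonnegative.

**Remark 2.1.** The construction of $\hat q^{IP}$ in Volgushev and Dette (2013) requires the rearranged estimate of $H$ to jump only at the observations. Sorting, which is rearrangement with respect to counting measure, has this property. Rearrangement with respect to Lebesgue measure in general moves the jumps. For this reason we use sorting.

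## 3 Main results

All statements are conditional on $N$ and refer to arbitrary sequences $N\to\infty$, $h\to0$. Since $N$ is binomial and the estimates are bounded, the statements also hold unconditionally with $N$ replaced by $nh^d|\Omega|f_X(x)$. We first list the conditions on the distribution.

- **(D1)** $X$ has a density $f_X$ on $x+h_0\Omega$ for some $h_0>0$, which is continuous and positive at $x$. Moreover $F_S(t_1)<1$, and $f_T$ is continuous and positive at $q$.
- **(D2)** For $y\in x+h_0\Omega$, all $t$ and all $k$, the partial derivatives of $g_k(t|y)$ in $y$ up to order $s$ are continuous in $y$ and bounded in absolute value by $Cg_k(t|x)$.
- **(D3)** $g_0+g_1+g_2>0$ near $0$, and $\pi_k(t)\to p_k$ as $t\downarrow0$, where $p:=p_2<1/2$.
- **(D4)** $p_0p_1>0$. If $p=0$, then $\pi_2(t)=H(t)^{\beta+o(1)}$ as $t\downarrow0$ for some $\beta>0$.

The conditions on the kernel are as follows.

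- **(K1)** $K_0$ is bounded, and it is positive and real analytic in the interior of $\Omega$.
- **(K2)** For $\vartheta$ in a neighborhood of $\vartheta_0$, the variable $K_\vartheta(U)$ has a density $\varphi_\vartheta$. These densities are bounded in $L^b$ for every $b\in[1,2)$, and $\varphi_\vartheta\to\varphi_{\vartheta_0}$ in $L^1$ as $\vartheta\to\vartheta_0$. Moreover $\varphi_{\vartheta_0}\ge c_0$ on $[-c_0,c_0]$ for some $c_0>0$.

**Remark 3.1.** The number $p$ is the proportion of left censored values among the smallest observations. By (2.1),
$$F_S(t)=H(t)^{1-p+o(1)}\qquad(t\downarrow0).\tag{3.1}$$
Hence $p<1/2$ implies $\int dF_S/F_L<\infty$, which is the condition of Gill (1983) in reversed time. The second alternative in (D4) implies $F_L(0)>0$, as in condition (D11) of Volgushev and Dette (2013). If $F_L(0)>0$ and the three densities have positive finite limits at $0$, then $\beta=1$.

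**Remark 3.2.** For $d=1$, condition (K2) holds if $K_0\in C^2(\Omega)$, $K$ changes sign and $|K'|+|K''|>0$. This follows by a change of variables on the intervals of monotonicity, which gives $\int\varphi_\vartheta^b\le C\int|K_\vartheta'|^{1-b}$. Examples are local linear weights on $[0,1]$ with the uniform, Epanechnikov or truncated Gaussian kernel, and local quadratic weights on $[-1,1]$ with the Epanechnikov kernel.

### 3.1 Rearrangement before the product limit

Define
$$
\psi_1(t)=\frac{1-\tau}{f_T(q)}\int_0^{t\wedge q}\frac{F_S}{(1-F_S)^2}\frac{dH_0}{H},\qquad \psi_0(t)=\psi_1(t)-\frac{1-\tau}{f_T(q)}\,\frac{F_S(t)}{1-F_S(t)}\,I\{t\le q\},
$$
$$
\sigma^2=E\xi^2\sum_{k=0}^1\int_0^\infty\frac{\psi_k^2}{H^2}\,dH_k,\qquad B=\sum_{k=0}^1\int_0^\infty\psi_k(t)\,\nabla_y\pi_k(t|x)\,\frac{dH(t)}{H(t)} .
$$
These integrals converge by (3.1), because $|\psi_k|\le CF_S$. Separate rearrangement retains the full order of the weights.

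**Theorem 3.3.** *Assume (D1)–(D3) and (K1).*

1. *For every $r>0$ we have $E|\tilde q-q|^r=O\big((N^{-1/2}+h^s)^r\big)$.*
2. *If $Nh^{2s}\to0$, then $\sqrt N(\tilde q-q)\Rightarrow\mathcal N(0,\sigma^2)$, and all moments converge.*

Joint rearrangement does not.

**Theorem 3.4.** *Assume (D1)–(D3) and (K1) with $s\ge2$, and let the functions $\pi_k(\cdot|x)$ have bounded variation. If $Nh^2\to\infty$, then*
$$h^{-1}(\hat q^{IP}-q)\stackrel{P}{\longrightarrow}u_*^\top B,$$
*where $u_*$ is an interior point of $\Omega$ which depends only on $K$ and $\Omega$.*

For $\Omega=[0,1]$ we have $u_*>0$. The error is then of exact order $h$ whenever $B\ne0$, whatever the degree of the local polynomial.

### 3.2 Rearrangement after the product limit

Suppose first that $p>0$. Let $\xi_0,\xi_1,\dots$ be independent copies of $\xi$. Let $\nu$ be independent of them with $P(\nu=j)=p(1-p)^j$ for $j\ge0$, and put $\zeta=\xi_0+\dots+\xi_\nu$. For $0\le a<1$ consider the operator
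$$
Q_af(z)=E\Big[\Big|\frac{z+\xi_0}{z+\zeta}\Big|^a f(z+\zeta)\Big]
$$
on the bounded continuous functions on $\mathbb R$. With $\operatorname{spr}$ denoting the spectral radius, let
$$\kappa=\sup\{a\in[0,1):\operatorname{spr}(Q_a)\le1\}.$$

**Lemma 3.5.** *Under (K1) and (K2) the operators $Q_a$ are bounded, and $0<\kappa<1$.*

The exponent which governs $\hat q$ is
$$
\rho=\begin{cases}(1-p)\kappa,&p>0,\\ 1+\beta,&p=0.\end{cases}
$$

**Theorem 3.6.** *Assume (D1)–(D4), (K1) and (K2).*

1. *For every sufficiently small $z>0$,*
$$P(|\hat q-q|>z)=N^{-\rho+o(1)}.$$
2. *If $Nh^{2s}=O(1)$ and $r\ge2\rho$, then*
$$E|\hat q-q|^r=N^{-\rho+o(1)}.$$
3. *If $Nh^{2s}\to0$, then $\sqrt N(\hat q-\tilde q)\to0$ in probability. Moreover $\sqrt N(\hat q-q)\Rightarrow\mathcal N(0,\sigma^2)$, with convergence of the absolute moments of order $r<2\rho$.*

Thus $\hat q$ and $\tilde q$ have the same limit law but different risks. For $p>0$ the mean squared error of $\hat q$ is $N^{-(1-p)\kappa+o(1)}$, while that of $\tilde q$ is $O(N^{-1})$. For $p=0$ and $\beta=1$ the normalized moments of $\hat q$ converge below order four and diverge above it.

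**Remark 3.7.** The exponent does depend on the equivalent kernel. Take $K_0=1$, $s=2$ and $\Omega=[-c,1]$ with $0\le c<1/2$, which describes a point at distance $ch$ from the boundary. Then $\xi$ is uniform on an interval with center $1$ and half-length $3(1-c)/(1+c)$. We have $\kappa<1$ for each such $c$, and $\kappa\to1$ as $c\uparrow1/2$ [see Appendix B]. We know no closed formula for $\kappa$, and we do not determine the factors $N^{o(1)}$.

### 3.3 A consequence for the Beran estimator

After the time change $t\mapsto1/t$, the function $A$ computed from the weights $V$ is the estimator of Beran (1981) for the survival function of $1/S$, right censored by $1/L$. Conversely, a continuous right censoring model can be put in this form by taking $T$ and $R$ identically distributed. Then $p$ is the proportion of censored values among the largest observations.

**Theorem 3.8.** *Under the conditions of Theorem 3.6 we have, for every $z>0$,*
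$$P\Big(\sup_{t>0}|A(t)-F_S(t)|>z\Big)=N^{-\rho+o(1)}.$$

In particular, the uniform error of the Beran estimator with signed weights satisfies no exponential inequality on the maximal domain.

## 4 An example

Let $X$ be uniform on $[0,1]$ and $x=0$. Given $X=y$, let $T$ and $R$ be Weibull with cumulative hazards $(1+y)t^2$ and $(2-y)t^2$, and let $L$ be standard exponential. Then $F_S$ and $F_L$ do not depend on $y$, and
$$g_0=\tfrac{1+y}{3}F_Lf_S,\qquad g_1=\tfrac{2-y}{3}F_Lf_S,\qquad g_2=F_Sf_L .$$
All distributional conditions of Section 3 hold, with $p=1/3$ and $B=-q/2$.

Local linear weights with the uniform kernel give $K(u)=4-6u$. For the usual bandwidth $h=n^{-1/5}$ we obtain the following rates.

| Estimate | Rearrangement | Mean squared error |
|---|---|---|
| $\hat q$ | after the product limit | $n^{-8\kappa/15+o(1)}$, with $0<\kappa<1$ |
| $\hat q^{IP}$ | before, jointly | at least of order $n^{-2/5}$ |
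| $\tilde q$ | before, separately | $O(n^{-4/5})$ |

By Theorem 3.3, Nadaraya–Watson weights with $h=n^{-1/3}$ achieve $O(n^{-2/3})$. By part 1 of Theorem 3.6, the local linear $\hat q$ has mean squared error at least $n^{-2\kappa/3-o(1)}$ for every bandwidth with $h\to0$ and $nh\to\infty$. No such bandwidth lets it match the local constant estimate.

## Appendix A: Proofs

An event has *overwhelming probability* if its complement has probability $O(N^{-r})$ for every $r$. The constants $c,C$ may change from line to line. Let $C_0\ge1$ bound $|K_\vartheta|$ for $|\vartheta-\vartheta_0|\le1$. Fix $\omega\in(p,1/2)$ and an arbitrarily small $\varepsilon\in(0,\omega-p)$. Define $t_N\to0$ and $r_N$ by
$$H(t_N)=(\log N)^2/N,\qquad r_N=H(t_N)^{1-p-\varepsilon}=o(N^{-1/2}).$$

For a triple $G=(G_0,G_1,G_2)$ of right continuous functions write $G_+=G_0+G_1+G_2$ and
$$\|G\|=\max_k\sup_{t\ge0}\frac{|G_k(t)|}{H(t\vee t_N)^\omega}.$$
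Let $\mathcal G_\eta$ be the set of triples such that, for all $t\ge t_N$ and all $k$, we have $|G_k(t)-H_k(t)|\le\eta H(t)$ and the variation of $G_k$ on $[0,t]$ is at most $2C_0H(t)$. Put $\mathbf H=(H_0,H_1,H_2)$ and
$$G^v_k(t)=\frac1N\sum_jv_jI\{Y_j\le t,\delta_j=k\},\qquad \mathbb H(t)=\frac1N\sum_jI\{Y_j\le t\}.$$

By (D2), $g_k(t|y)=g_k(t)(1+O(h))$ uniformly in $t$ and $y\in x+h\Omega$. Consequently,
$$\text{given all }(Y_j,\delta_j),\text{ the }U_j\text{ are independent with densities }(1+o(1))/|\Omega|,\tag{A.1}$$
where the $o(1)$ is deterministic and uniform.

For $v=V$ and large $N$, the denominators in (2.2) vanish with probability zero. By (K1) they are ratios of analytic functions of $(U_1,\dots,U_N)$, so it suffices to exclude identities. Averaging $Z_j\equiv0$ over permutations would give $j=0$. If a nonempty product $A_j$ with $j\ge1$ were identically $1$, exchanging two neighboring arguments, which changes only one partial sum, would force all weights to equal $1$. But then $A_j<1$.

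**Lemma A.1.**

(a) *For every $\eta\in(0,1]$ the following holds with overwhelming probability. We have $|\hat\vartheta-\vartheta_0|\le\eta$, and $H/2\le\mathbb H\le2H$ on $[t_N,\infty)$. The weights $V,\tilde V,V^{IP}$ are bounded by $C_0$. The triples $G^V,G^{\tilde V}$ belong to $\mathcal G_\eta$, and*
$$\max_k\sup_t|G_k^{\tilde V}-G_k^V|\le\frac{(\log N)^{3/2}}N,\qquad \sup_t|G_+^{V^{IP}}-G_+^V|\le\frac{(\log N)^{3/2}}N.\tag{A.2}$$

(b) *On $\{|\hat\vartheta-\vartheta_0|\le1\}$ we have $G_k^V-H_k=\Delta_k+O(h^s)H$. With $\Delta_k=0$ off this event, for every $r\ge1$,*
$$\Big(E\sup_{u\le t}|\Delta_k(u)|^r\Big)^{1/r}\le C_r\sqrt{H(t)/N}\qquad(t\ge t_N).\tag{A.3}$$
*Moreover, $\sqrt N\Delta$ converges weakly in the supremum norm to $(E\xi^2)^{1/2}$ times the Brownian bridge associated with $\mathbf H$.*

**Proof.** Hoeffding's inequality gives the statement about $\hat\vartheta$.

For (b), condition on the unordered design and let $\Delta_k$ be $G_k^V$ minus its conditional mean. By Taylor's formula, (D2) and $N^{-1}\sum V_j\mathsf P(U_j)=e_1$, this mean is $H_k(1+O(h^s))$. Symmetrization and the inequalities of Lévy and Khintchine bound the left side of (A.3) by $CN^{-1/2}(E\,\mathbb H(t)^{r/2})^{1/r}$. This proves (A.3), since $NH(t)\ge1$. The process $\Delta$ is $\hat\vartheta^\top$ times an empirical process indexed by bounded families, each built from finitely many families monotone in $t$. Its weak convergence follows from the bracketing central limit theorem for triangular arrays [see van der Vaart and Wellner (1996), Theorem 2.11.9].

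For (a), consider $\mathbb H$ and the increasing processes formed from the positive and the negative parts of the weights in $G_k^V$. Apply Bernstein's inequality, conditionally on the design, at infinity and at the $O(\log N)$ points where $H=(1+\eta')^iH(t_N)$. A deviation from the mean by more than $\eta'H$ has probability at most $2e^{-c(\log N)^2}$. For small $\eta'$, monotonicity between these points yields the statements about $\mathbb H$ and $G^V$.

Next, $V_j\ge K(U_j)-1/4$ for all $j$ with overwhelming probability. By (A.1) and Hoeffding's inequality, for any set $J$ of indices determined by the $(Y_j,\delta_j)$ and any $\lambda\ge0$, conditionally on these variables,
$$P\Big(\sum_{j\in J}\big(K(U_j)-\tfrac14\big)\le\tfrac14|J|-\lambda\Big)\le e^{-c(|J|+\lambda)}.\tag{A.4}$$
Take $\lambda=(\log N)^{3/2}$. With overwhelming probability, no sum of consecutive weights is below $-\lambda$, either in the whole sequence or within one label.

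Let $z_j$ be the partial sums of one of these sequences and $\bar z_j=\max_{0\le i\le j}z_i$. Then $\bar z_j-\lambda\le z_j\le\bar z_j$. These bounds survive truncation at $0$, and for the whole sequence also truncation at $N=z_N$. They survive sorting because $\bar z_j$ is increasing. This proves (A.2). Finally, a sequence which starts at $0$ and moves in steps of size at most $C_0$ leaves no larger gap between its sorted values. $\square$

Summing (A.3) over dyadic values of $H(t)$ gives, since $\omega<1/2$,
$$(E\|\Delta\|^r)^{1/r}=O(N^{-1/2}),\qquad \sup_{t\ge t_N}\frac{\sup_{u\le t}|\Delta_k(u)|}{H(t)}=o_P(1).\tag{A.5}$$

For $G\in\mathcal G_\eta$ define, in analogy to (2.1),
$$A_G(t)=\exp\Big(-\int_{(t,\infty)}\frac{d(G_0+G_1)}{G_+}\Big),\qquad \Lambda_G(t)=\int_{(t_N,t]}\frac{A_G}{1-A_G}\frac{dG_0}{G_+}.$$

**Lemma A.2.** *There are $\eta_0>0$ and $C$ such that the following holds for $\eta\le\eta_0$, large $N$ and $G,G'\in\mathcal G_\eta$.*

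(a) *On $[t_N,\infty)$ we have $|\log(A_G/F_S)|\le C\eta\log(e/H)$ and $C^{-1}H^{1-p+\varepsilon}\le A_G\le CH^{1-p-\varepsilon}$.*

(b) *On $[t_N,t_1]$ we have $|\Lambda_G-\Lambda_{G'}|\le C\|G-G'\|H^{\omega-p-\varepsilon}$.*

(c) *Let $G=G^v$ with $|v_j|\le C_0$. Then $A=A_G\{1+O(1/(NH))\}$ on $[t_N,\infty)$, and on $[t_N,t_1]$*
$$1-F_v=\Theta_v\,(1-F_T)\exp\{\Lambda_{\mathbf H}-\Lambda_G+O(r_N)\},\qquad \Theta_v:=1-F_v(t_N).\tag{A.6}$$
*If all $v_j\ge0$, then $0\le F_v\le Cr_N$ on $[0,t_N]$.*

**Proof.** Let $\mu$ be the sum of the variation measures of all $G_k$ and $G_k'$. Splitting according to dyadic values of $H$ gives, for fixed $c>0$ and $t\ge t_N$,
$$
\int_{(t_N,t]}H^{c-1}d\mu\le CH(t)^c,\qquad \int_{(t,\infty)}H^{-c-1}d\mu\le CH(t)^{-c},\qquad \int_{(t,\infty)}\frac{d\mu}{H}\le C\log\frac e{H(t)}.\tag{A.7}
$$
With $D=G-G'$ put
$$J_k(t)=\int_{(t,\infty)}\Big(\frac{dG_k}{G_+}-\frac{dG_k'}{G_+'}\Big)=\int_{(t,\infty)}\frac{dD_k}{G_+}-\int_{(t,\infty)}\frac{D_+\,dG_k'}{G_+G_+'}.$$
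Integrate the first term on the right by parts, using $G_+,G_+'\ge H/2$ and $|d(1/G_+)|\le CH^{-2}d\mu$. By (A.7),
$$|J_k|\le C\eta\log(e/H)\qquad\text{and}\qquad|J_k|\le C\|D\|H^{\omega-1}.$$
The first bound with $G'=\mathbf H$, together with (2.1) and (3.1), proves (a). Since $F_S(t_1)<1$, part (a) also gives $A_G\le1-c$ on $[t_N,t_1]$.

Let $\phi_G=A_G/(1-A_G)$. On $[t_N,t_1]$ we have
$$\phi_G\le CH^{1-p-\varepsilon},\qquad|d\phi_G|\le CH^{-p-\varepsilon}d\mu,\qquad|\phi_G-\phi_{G'}|\le C\|D\|H^{\omega-p-\varepsilon}.$$
Moreover
$$(\Lambda_G-\Lambda_{G'})(t)=-\int_{(t_N,t]}\phi_G\,dJ_0+\int_{(t_N,t]}(\phi_G-\phi_{G'})\frac{dG_0'}{G_+'}.$$
Integration by parts in the first term and (A.7) prove (b).

For (c), note that $|v_j/Z_j|\le C/(NH(Y_j))=o(1)$ if $Y_j>t_N$. By (A.7), $\sum_{Y_j>t}(v_j/Z_j)^2\le C/(NH(t))$, which gives the statement about $A$. If $\delta_j=0$ and $t_N<Y_j\le t_1$, then
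$$-\log\frac{1-A_j}{1-A_{j-1}}=\log\Big(1+\frac{A_j}{1-A_j}\frac{v_j}{Z_j}\Big)=\phi_G(Y_j)\frac{v_j}{Z_j}\Big\{1+O\Big(\frac1{NH(Y_j)}\Big)\Big\}.$$
By (A.7) the error terms sum to $O(N^{-1}H(t_N)^{-p-\varepsilon})=O(r_N)$. Now (A.6) follows from (2.1) and $F_T(t_N)\le F_S(t_N)\le Cr_N$.

For nonnegative weights, $A_j$ is increasing in $j$. Including the factors with $\delta_j\neq0$ in the second product of (2.2) therefore decreases it, and the product then telescopes. Hence $0\le F_v\le A$, which proves the last claim. $\square$

We use two properties of $\Psi$, both consequences of (D1). First,
$$|\Psi(F)-q|\le C\min\Big\{1,\sup_{[0,t_1]}|F-F_T|\Big\}.\tag{A.8}$$
Second, let $a_N\to\infty$, and suppose that $a_N(F-F_T)$ is uniformly bounded in probability on $[0,t_1]$ and asymptotically equicontinuous at $q$. Then
$$\Psi(F)=q-\frac{(F-F_T)(q)}{f_T(q)}+o_P(a_N^{-1}).\tag{A.9}$$
To see this, let $q'$ be the sum of the first two terms on the right. For any $c>0$, with probability tending to one, $F<\tau$ on $[0,q'-c/a_N]$ and $F>\tau$ on $[q'+c/a_N,t_1]$.

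**Lemma A.3.** *Let $a_N\to\infty$ with $a_N=O(\sqrt N)$. Suppose that, with probability tending to one, $0\le v_j\le C_0$ for all $j$ and $G^v\in\mathcal G_{\eta_0}$. Suppose also that $a_N\|G^v-\mathbf H\|=O_P(1)$ and that $a_N(G^v-\mathbf H)\Rightarrow D$ in the supremum norm, with $D$ continuous. For $0<t_0<q$ put*
$$\mathcal L_{t_0}=\sum_{k=0}^1\int_{t_0}^\infty\{\psi_k-\psi_1(t_0)\}\Big(\frac{dD_k}{H}-\frac{D_+\,dH_k}{H^2}\Big),$$
*where the integrals with respect to $D_k$ are defined by integration by parts. Then $F_v$ satisfies the hypotheses of (A.9). If $\mathcal L_{t_0}\Rightarrow\mathcal L$ as $t_0\downarrow0$, then $a_N(\Psi(F_v)-q)\Rightarrow\mathcal L$.*

**Proof.** Fix $t_0$. The map $G\mapsto\Lambda_G-\Lambda_G(t_0)$, with values in the bounded functions on $[t_0,t_1]$, is composed of smooth pointwise operations and of integrations against functions of uniformly bounded variation. It is therefore Hadamard differentiable at $\mathbf H$ [see van der Vaart and Wellner (1996), Lemma 3.9.17], and its derivative in the direction $D$ is a continuous function. By Fubini's theorem, the value of this derivative at $q$ is $-f_T(q)\mathcal L_{t_0}/(1-\tau)$.

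The delta method and Lemma A.2 now give the hypotheses of (A.9). Together with (A.6) and (A.9), they show that $a_N(\Psi(F_v)-q)$ is the sum of a term converging in law to $\mathcal L_{t_0}$ and a constant multiple of $a_N(\Lambda_{G^v}-\Lambda_{\mathbf H})(t_0)$. By Lemma A.2(b) the latter is $O_P(1)H(t_0)^{\omega-p-\varepsilon}$, with an $O_P(1)$ that does not depend on $t_0$. Let $t_0\downarrow0$. $\square$

**Proof of Theorem 3.3.** By (A.2), $\|G^{\tilde V}-G^V\|=o(N^{-1/2})$ with overwhelming probability. Lemmas A.1 and A.2 and (A.8) therefore give, with overwhelming probability,
$$|\tilde q-q|\le C(\|\Delta\|+h^s+N^{-1/2}).$$
Part 1 follows from (A.5).

For part 2, apply Lemma A.3 with $a_N=\sqrt N$ and the Gaussian limit of Lemma A.1(b). The variable $\mathcal L_{t_0}/(E\xi^2)^{1/2}$ is the Brownian bridge evaluated at the function
$$\sum_{k=0}^1\int_{t_0}^\infty\frac{\psi_k(t)-\psi_1(t_0)}{H(t)}\Big(dI\{Y\le t,\delta=k\}-I\{Y\le t\}\frac{dH_k(t)}{H(t)}\Big).$$
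In reversed time the two integrators are orthogonal counting process martingales. Hence $\mathcal L_{t_0}$ is centered normal with variance
$$E\xi^2\sum_{k=0}^1\int_{t_0}^\infty\{\psi_k-\psi_1(t_0)\}^2H^{-2}dH_k.$$
This tends to $\sigma^2$ by dominated convergence. The moments converge by part 1. $\square$

**Proof of Theorem 3.4.** We first show that, for some $u_*$ as in the theorem,
$$\sup_t\Big|\frac1N\sum_{Y_j\le t}V_j^{IP}U_j-u_*H(t)\Big|\stackrel{P}{\longrightarrow}0.\tag{A.10}$$

For $m<j\le N-m$, let $V_j^{(m)}$ be the gap between the two middle values of $Z_{j-m},\dots,Z_{j+m-1}$. Both middle values lie between $\min_{i\ge j-1}Z_i$ and $\max_{i\le j}Z_i$. Suppose that every sum of at least $m$ consecutive weights containing $V_{j-1}$ or $V_{j+1}$ is positive. Then the middle values exceed all $Z_i$ with $0\le i<j-m$ and lie below all $Z_i$ with $j+m\le i\le N$. They thus have ranks $j-1$ and $j$ and are not truncated, so that $V_j^{IP}=V_j^{(m)}$. By (A.4), the exceptional event has probability at most $\sum_{l\ge m}2le^{-cl}+o(1)$, uniformly in $j$.

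For fixed $m$, $V_j^{(m)}$ is a Lipschitz function of $2m-1$ neighboring weights, and $\max_i|V_i-K(U_i)|=o_P(1)$. By (A.1) and the law of large numbers for variables with finite range dependence, (A.10) holds for $V^{(m)}$ with a constant $u_m$ determined by $K$ and $\Omega$. The preceding bound shows that $(u_m)$ is a Cauchy sequence and that (A.10) holds with its limit $u_*$.

The numbers $V_j^{IP}/N$ sum to one and lie in $[0,C_0/N]$. Therefore a sufficiently thin layer along the boundary of $\Omega$ carries at most half of their mass, with probability tending to one. Hence $u_*$ is an interior point.

Now write $G=G^{V^{IP}}$ and decompose
$$
\begin{aligned}
G_k(t)-H_k(t)={}&\frac1N\sum_{Y_j\le t}V_j^{IP}\big(I\{\delta_j=k\}-\pi_k(Y_j|X_j)\big)+\int_{[0,t]}\pi_k\,d(G_+-H)\\
&+\frac1N\sum_{Y_j\le t}V_j^{IP}\big(\pi_k(Y_j|X_j)-\pi_k(Y_j|x)\big).
\end{aligned}
$$
The weights $V^{IP}$ do not depend on the labels. Given all $(X_j,Y_j)$, the first term is therefore a sum of independent centered variables. By Doob's inequality it satisfies (A.3) with $r=2$, and hence (A.5), on the event $|\hat\vartheta-\vartheta_0|\le1$. By integration by parts the second term is at most $C\sup_{u\le t}|G_+(u)-H(u)|$ in absolute value.

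By (A.2) and (A.5), both terms have norm $O_P(N^{-1/2}+h^s)=o_P(h)$, and both are $o_P(1)H(t)$ uniformly for $t\ge t_N$. The third term is bounded by $Ch\,\mathbb H(t)$ and equals
$$\frac hN\sum_{Y_j\le t}V_j^{IP}U_j^\top\nabla_y\pi_k(Y_j|x)+O(h^2).$$
Approximate the bounded function $\nabla_y\pi_k(\cdot|x)$ by step functions in $L^1(H)$ and use (A.10). We obtain, uniformly in $t$ and in probability,
$$h^{-1}(G_k-H_k)(t)\to D_k(t):=\int_0^tu_*^\top\nabla_y\pi_k\,dH.$$
Here $D_+=0$. Lemma A.3 applies with $a_N=1/h$, and $\mathcal L_{t_0}\to u_*^\top B$ by dominated convergence. $\square$

**Proof of Theorem 3.6.** From now on $Z_j$ and $A_j$ are computed from $V$. Let $k_N=N\mathbb H(t_N)$ and $A^*=\max_{1\le j\le k_N}|A_j|$. Lemma B.2 states that, for all $r,z>0$,
$$E\min(1,A^*)^r\le N^{-\min\{(1-p)r,\rho\}+o(1)},\qquad P(\delta_1\ne2,\ |A_1|\ge z)\ge N^{-\rho-o(1)}.\tag{A.11}$$

*Upper bounds.* We have $A_0\in\{0,A_1\}$. If $k_NA^*\le1/4$, then (2.2) gives $|F_V|\le Ck_NA^*$ on $[0,t_N]$. By Lemmas A.1 and A.2 and (A.8), with overwhelming probability,
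$$|\hat q-q|\le C\big\{\|\Delta\|+h^s+r_N+(\log N)^2\min(1,A^*)\big\}.$$
By (A.5), (A.11) and Markov's inequality with a large $r$, this gives the upper bound in part 1. Since $1-p>1/2$, it also gives the upper bound in part 2, as well as $E|\hat q-q|^r=O(N^{-r/2})$ for $r<2\rho$ when $Nh^{2s}=O(1)$.

Moreover, (A.11) with a small $r$ yields $k_NA^*=o_P(N^{-1/2})$. Together with (A.2) and Lemma A.2, this shows that $\sup_{[0,t_1]}|F_V-F_{\tilde V}|=o_P(N^{-1/2})$. Part 3 now follows from (A.9), Theorem 3.3 and uniform integrability.

*Lower bounds.* Consider the event $\mathcal E=\{\delta_1\ne2,\ |A_1|\ge5,\ Y_1\le t_N\}$. Switching $\delta_1$ between $0$ and $1$ changes neither $\mathcal E$ nor any $A_j$. On $\mathcal E$ we have $A_0=0$, so the two corresponding values of $\Theta_V$ satisfy
$$\Theta_V^{(\delta_1=0)}=(1-A_1)\,\Theta_V^{(\delta_1=1)}.$$
Since $|1-A_1|\ge4$, they cannot both lie in $(1/2,2)$. Given $\delta_1\neq2$ and all other data, each of the two labels has probability bounded away from zero on $\mathcal E$, because $p_0p_1>0$. Thus
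$$P\big(\Theta_V\notin(1/2,2)\big)\ge cP(\mathcal E)\ge N^{-\rho-o(1)}.$$

With overwhelming probability the exponential factor in (A.6) lies in $[0.9,1.1]$ throughout $[t_N,t_1]$. Let $z$ be small. If $\Theta_V\le1/2$, then $F_V>\tau$ on $[q-2z,t_1]$, so $\hat q\le q-2z$. If $\Theta_V\ge2$, then $F_V\le\tau$ on $[t_N,q+2z]$, so $\hat q\ge q+2z-t_N$. This proves the lower bound in part 1, and with it the lower bound in part 2. $\square$

**Proof of Theorem 3.8.** By (3.1) and Lemma A.2(a),(c) with $\eta$ small, $\sup_{t\ge t_N}|A-F_S|\le z$ with overwhelming probability. The supremum over $0<t\le t_N$ differs from $A^*$ by at most $F_S(t_N)=o(1)$, provided $k_N\ge1$. The assertion follows from (A.11). $\square$

## Appendix B: Auxiliary results on random walks

We call $(\xi_0,\dots,\xi_\nu)$ a *cycle*, and $\gamma(z)=|z+\xi_0|/|z+\zeta|$ its *gain* from the starting point $z$. The index $\vartheta$ indicates that the steps have density $\varphi_\vartheta$. Note that $\|Q_a^j\|$ is the supremum, over starting points, of the $a$th moment of the product of $j$ successive gains.

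**Proof of Lemma 3.5.** If $\nu=0$, then $\gamma(z)=1$. In general $|\gamma(z)-1|\le C_0\nu/|z+\zeta|$. By (K2) and Young's inequality, the densities of sums of two or more steps are uniformly bounded in $L^b$ for every finite $b$. Hence, for $\vartheta$ near $\vartheta_0$,
$$\sup_{z,\vartheta}E_\vartheta\gamma(z)^a<\infty\qquad(a<1).\tag{B.1}$$

By (B.1) with a larger exponent and Hölder's inequality, a change of the law of $(z+\xi_0,\xi_1,\dots,\xi_\nu)$ by $\eta$ in total variation changes $Q_af(z)$ by at most $C\eta^c\|f\|_\infty$. Since translations are continuous in $L^1$, the operator $Q_a$ maps the unit ball to a bounded equicontinuous set. Likewise,
$$\|Q_{a,\vartheta}-Q_a\|\to0\qquad(\vartheta\to\vartheta_0).\tag{B.2}$$
Also $E|\gamma(z)^a-1|\to0$ as $|z|\to\infty$. Hence $Q_a-Q_0$ is compact by the Arzelà–Ascoli theorem, while $\|Q_0\|=1$. By Jensen's inequality, $\operatorname{spr}(Q_a)\le1$ for all $a<\kappa$.

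We claim that if $\operatorname{spr}(Q_a)>1$, then
$$Q_af\ge\lambda'f\quad\text{for some }\lambda'>1\text{ and some continuous }f\ge0,\ f\ne0,\text{ with compact support.}\tag{B.3}$$
By the Fredholm alternative, $Q_a$ has an eigenvalue of modulus $\lambda>1$. The modulus $u$ of an eigenfunction satisfies $Q_au\ge\lambda u$. Since $\limsup Q_au\le\limsup u$ as $|z|\to\infty$, the function $u$ vanishes at infinity.

Cycles with $\nu=0$ give, for every $w\ge0$,
$$Q_aw(z)\ge pc_0\int_{z-c_0}^{z+c_0}w.\tag{B.4}$$
Replacing $u$ by $\sum_{j\ge0}(2\|Q_a\|)^{-j}Q_a^ju$, we may therefore assume that $u>0$ everywhere.

Let $1<\lambda'<\lambda$ and $f=(u-\eta)_+$, so that $Q_af\ge(\lambda u-\eta Q_a1)_+$. Outside a compact set we have $Q_a1\le\lambda$, and there $Q_af\ge\lambda f$. On that compact set, $\lambda u-\eta Q_a1\ge\lambda'u$ if $\eta$ is small. This proves (B.3).

To prove $\kappa>0$, choose $\theta>0$ with $Ee^{-2\theta\xi}<1$. Then also $Ee^{-2\theta\zeta}<1$. For small $a$ and all $z$,
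$$E[\gamma(z)^ae^{-\theta\zeta}]\le(E\gamma(z)^{1/2})^{2a}(Ee^{-2\theta\zeta})^{1/2}\le1.$$
Thus $Q_a^jf(z)\le Ce^{-\theta z}$ for all $j$ whenever $f$ is continuous with compact support, which excludes (B.3).

To prove $\kappa<1$, let $\mathcal I=[-c_0/4,c_0/4]$ and $z\in\mathcal I$. Cycles with $\nu=1$ and $z+\xi_0\in[c_0/4,c_0/2]$ give
$$E[\gamma(z)^a;\ z+\zeta\in\mathcal I]\ge c\int_{\mathcal I}|y|^{-a}dy,$$
with $c$ independent of $a$ and $z$. The right side exceeds $1$ for $a$ close to $1$, and then $\|Q_a^j\|$ grows exponentially. $\square$

For Remark 3.7, let $-1/\theta$ be the lower endpoint of the support of $\xi$. As $c\uparrow1/2$, we have $Ee^{-b\theta\xi}\to0$ for every fixed $b>0$, and (B.1) holds uniformly. For each $a<1$, Hölder's inequality eventually gives $\sup_zE[\gamma(z)^ae^{-\theta\zeta}]\le1$. As above, $\kappa\ge a$.

For a sequence of steps with partial sums $Z_j$ and labels $\delta_j$, define
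$$\Pi_{i,\ell}=\prod_{i<j\le\ell,\ \delta_j\ne2}|Z_{j-1}/Z_j|.$$

**Lemma B.1.** *Let $p>0$. Under $P_\vartheta$, let the steps be independent with density $\varphi_\vartheta$, and let each label independently equal $2$ with probability $p$.*

(a) *For $a<\kappa$ and $\eta>0$ there is $C$ such that, for $\vartheta$ near $\vartheta_0$ and all $1\le i\le\ell$,*
$$E_\vartheta\Pi_{i,\ell}^a\le Ce^{\eta\ell}.$$

(b) *For $\kappa<a<1$ there is $C$ such that, for $\vartheta$ near $\vartheta_0$, $y\ge2$ and $\ell\ge C\log y$,*
$$P_\vartheta\big(\delta_1\ne2,\ \delta_2=2,\ \Pi_{2,\ell}\ge y\ell^{-C}\big)\ge y^{-a}/C.$$

**Proof.** A step with label $2$, together with the following run of steps with other labels, is a cycle. The factors of $\Pi$ along this run telescope to its gain.

(a) The product $\Pi_{i,\ell}$ does not depend on $\delta_i$ or $\delta_{\ell+1}$. If both equal $2$, it is the product of the gains of at most $\ell$ successive cycles starting from $Z_{i-1}$. Therefore
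$$p\,E_\vartheta\Pi_{i,\ell}^a\le\sum_{j\le\ell}\|Q_{a,\vartheta}^j\|.$$
Choose $j_0$ with $\|Q_a^{j_0}\|<e^{\eta j_0}$. By (B.2) this inequality persists near $\vartheta_0$, and submultiplicativity proves (a).

(b) Take $f\le1$ as in (B.3), and a compact interval $\mathcal I$ containing its support and $[-C_0,C_0]$. By (B.4), some iterate of $f$ under $Q_a$ is bounded away from zero on $\mathcal I$. Hence $\inf_{\mathcal I}Q_a^jf\to\infty$ by (B.3). Using (B.2), fix $j$ such that $Q_{a,\vartheta}^jf\ge3$ on $\mathcal I$ for $\vartheta$ near $\vartheta_0$.

Call $j$ successive cycles a block. If a block has at most $M$ steps and ends in $\mathcal I$, let its *reduced gain* be the minimum of $M$ and the product of its gains. Otherwise let the reduced gain be $0$. By (B.1) with a larger exponent, we can choose $M$ so that the reduced gain has $a$th moment at least $2$ from every starting point in $\mathcal I$.

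Condition on $\delta_1\ne2$ and $\delta_2=2$, so that the first block starts from $Z_1\in\mathcal I$. Let $\Gamma_i$ be the product of the first $i$ reduced gains. Then $2^{-i}\Gamma_i^a$ is a submartingale starting at $1$. Stop it at the first $i$ with $\Gamma_i\ge y$, or at $i_0=\lceil\log_2(2y^a)\rceil$ if that is earlier. Optional stopping gives
$$1\le\tfrac12+(My)^a\,P_\vartheta\Big(\max_{i\le i_0}\Gamma_i\ge y\ \Big|\ \delta_1\ne2,\ \delta_2=2\Big).$$

On this event the product has reached $y$ after at most $1+Mi_0$ steps, and the walk is then in $\mathcal I$. Let $M'$ be a large constant. By Hoeffding's inequality, the following has conditional probability bounded away from zero: the next $M'$ labels equal $2$, and for all $l\ge M'$ the position $l$ steps later is at least $l/2$. The remaining factors of $\Pi_{2,\ell}$ then have product at least $\prod_{l\le\ell}(1+2C_0/l)^{-1}\ge\ell^{-C}$. $\square$

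**Lemma B.2.** *Under the conditions of Theorem 3.6, the bounds (A.11) hold.*

**Proof.** Let $\ell=\lceil C_1\log N\rceil$, with a large constant $C_1$. By Lemma A.1 and (A.4), outside an event of probability $O(N^{-\rho-1})$ we have $\ell\le k_N\le2(\log N)^2$ and $Z_j\ge j/4$ for all $j\ge\ell$. In that case $k_N^{-C}\le\Pi_{j,k_N}\le k_N^C$ for $\ell\le j\le k_N$. Lemma A.2(a),(c) therefore gives, outside an event of the same order of probability,
$$N^{-(1-p)-2\varepsilon}\le A_j\le N^{-(1-p)+2\varepsilon}\quad(\ell\le j\le k_N),\qquad |A_i|=\Pi_{i,\ell}A_\ell\quad(i\le\ell).\tag{B.5}$$

Next we remove the dependence caused by $\hat\vartheta$. Define $\Sigma'$ and $\vartheta'$ like $\hat\Sigma$ and $\hat\vartheta$, omitting the terms with $j\le\ell$. Define $Z_j'$ and $\Pi'_{i,\ell}$ from the steps $K_{\vartheta'}(U_j)$. Condition on all $Y_j$ and on $(U_j,\delta_j)_{j>\ell}$. With overwhelming probability, $Y_\ell\le t_N$ and $\Sigma'$ lies in any prescribed neighborhood of $\Sigma$. On this event the following statements hold.

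- We have $|Z_j-Z_j'|\le C\ell^2/N$ for $j\le\ell$.
- Given the labels, the density of $(U_j)_{j\le\ell}$ relative to independent uniform variables is $(1+o(1))^\ell=N^{o(1)}$, by (A.1).
- If $p>0$, the same is true for $(I\{\delta_j=2\})_{j\le\ell}$ relative to independent Bernoulli($p$) variables, by (D2) and (D3).

Let $\mathcal B=\{\min_{2\le j\le\ell}|Z_j'|\le\ell^4/N\}$. The $L^b$ bounds for sums of two or more steps show that $\mathcal B$ has probability at most $N^{-1+o(1)}$, also conditionally on the labels. Outside $\mathcal B$ we have $Z_j/Z_j'=1+O(\ell^{-2})$ for $2\le j\le\ell$, and $|Z_1|\le|Z_1'|+|Z_2'|$. Hence
$$\tfrac12\Pi'_{i,\ell}\le\Pi_{i,\ell}\le2\Pi'_{i,\ell}\quad(2\le i\le\ell),\qquad\Pi_{1,\ell}\le C(\Pi'_{1,\ell}+\Pi'_{2,\ell}).\tag{B.6}$$

*The case $p>0$.* Let $a\le r$ and $a<\kappa$. By (B.5), (B.6) and Lemma B.1(a),
$$E\min(1,A^*)^r\le N^{-1+o(1)}+N^{-a(1-p)+2\varepsilon+C_1\eta+o(1)}.$$
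Let $\varepsilon,\eta\downarrow0$ and $a\uparrow\min(r,\kappa)$ to obtain the first bound in (A.11).

For the second bound, fix $a\in(\kappa,1)$, let $3\varepsilon<p$, and take $C_1$ large enough for Lemma B.1(b) to apply with $y=N^{1-p+3\varepsilon}$. The event in that lemma, written for $\Pi'$, has probability at least $N^{-a(1-p+3\varepsilon)-o(1)}$. This dominates the probability of $\mathcal B$ and of the failure of (B.5). On the remaining part of the event, $\Pi_{1,\ell}=\Pi_{2,\ell}$ and
$$|A_1|\ge\tfrac12N^{\varepsilon}\ell^{-C}\to\infty.$$
Let $\varepsilon\downarrow0$ and $a\downarrow\kappa$.

*The case $p=0$.* Let $n_2$ be the number of labels equal to $2$ among the first $\ell$. By (D4), $P(n_2\ge j)\le N^{-j\beta+o(1)}$ for each fixed $j$. We may therefore disregard $\{n_2>j_0\}$, where $j_0\beta>\rho$.

If $n_2=0$, then $\Pi_{i,\ell}=|Z_i/Z_\ell|\le4C_0$. If $1\le n_2\le j_0$, then $\Pi'_{i,\ell}$ telescopes to at most $j_0+1$ factors, each bounded by $C_0\ell/|Z_e'|$ for some index $e$. These indices are at least $2$ and differ by at least $2$. Successive conditioning and the $L^b$ bounds show that, given the labels, $\Pi'_{i,\ell}$ has $a$th moment at most $N^{o(1)}$ for every $a<1$. Hence, for $a\le r$ and $a<1$,
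$$E\min(1,A^*)^r\le CN^{-r(1-2\varepsilon)}+N^{-\beta+o(1)}\big(N^{-1}+N^{-a+2\varepsilon}\big)+O(N^{-\rho}).$$
This proves the first bound in (A.11).

For the second bound, note that $P(H(Y_3)\ge1/N)$ is bounded away from zero. So, with probability at least $N^{-\beta-o(1)}$, the label $\delta_3$ is the only one equal to $2$ among the first $\ell$. In this case
$$\Pi_{1,\ell}=|Z_1/Z_2|\,|Z_3/Z_\ell|.$$
With conditional probability bounded away from zero, $K(U_2)$ and $K(U_3)$ lie in $[c_0/4,c_0/2]$.

Now fix all variables except $U_1$. By (K2) there are two interior points of $\Omega$ at which $K\le-3c_0/4$ and $K\ge0$, respectively. If $\Sigma'$ is close to $\Sigma$, then $Z_2=K_{\hat\vartheta}(U_1)+K_{\hat\vartheta}(U_2)$ has opposite signs on fixed small balls around these points. It is also uniformly Lipschitz in $U_1$ on the convex hull of the two balls. Applying the intermediate value theorem on parallel segments between the balls, we find that $|Z_2|\le N^{-1-3\varepsilon}$ with conditional probability at least $cN^{-1-3\varepsilon}$.

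On this event $|Z_1|$ and $|Z_3|$ are bounded away from zero, and (B.5) gives $|A_1|\ge cN^\varepsilon/\ell\to\infty$. The total probability is at least $N^{-1-\beta-3\varepsilon-o(1)}$, which dominates the probability that (B.5) fails. Letting $\varepsilon\downarrow0$ completes the proof. $\square$
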